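# The price of a fixed alphabet: Sharp leakage bounds for list-source codes with uniform sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An MDS list-source code with lists of size $q^t$ perfectly hides any $t$ out of $n$ uniform $q$-ary symbols. Over a fixed alphabet, nontrivial MDS codes have bounded length, and we ask how much longer codes must leak. Let the lists have size $q^{t+s}$, where $s\to\infty$, $s\le t$ and $s=o(n-t)$. We prove that every code with vanishing error leaks at least $(1-o(1))q^{-s-1}$ in total variation, and at least $(1-o(1))c_qq^{-s}$ nats, about an average set of $t$ symbols. The constant $c_q$ is explicit. The first bound is attained whenever $q$ is a prime power and $s$ is an integer. For every other $q$, zero-error codes with $s\le\frac16\log_q\min\{t,n-t\}$ miss it by at least a constant factor, because a code attaining it would yield a projective space of order $q$. The second bound is attained for $q=2$ and $q=3$, for suitable list sizes and $t/n$ bounded below $1-1/q$.

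## I. Introduction

Perfect secrecy requires a key as long as the message [1]. With a shorter key, an eavesdropper can narrow the message down to a list, and the designer can only control what that list reveals. Calmon, Médard, Zeger, Barros, Christiansen and Duffy [2] formalized this situation through *list-source codes* and *symbol secrecy*. For a uniform $q$-ary source, they showed that lists of size $q^k$ can perfectly hide sets of at most $k$ symbols, and that the syndromes of an MDS code reach this limit.

An $[n,k]$ MDS code with $2\le k\le n-2$ has length less than $2q$. Long files of bits or bytes are therefore outside the scope of that construction. To protect $t$ symbols of such a file, one enlarges the lists to size $q^{t+s}$ and accepts a leakage that decreases with the slack $s$. In this paper we study the least possible leakage, including its leading constant.

Our first result is a converse for all codes, including nonlinear and randomized ones. It holds when $s$ is large, at most $t$, and at most a small fraction of $n-t$. For small decoding error, and up to a factor close to one, the leakage is at least $q^{-s-1}$ in total variation and at least $c_qq^{-s}$ in mutual information, where
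$$c_2=\frac12,\qquad c_q=\frac{(q-1)\ln(q-1)}{q(q-2)}\quad(q\ge3).$$

We then give matching codes. Over every finite field, randomly chosen syndromes attain the total variation bound. The mutual information bound is attained by random binning for $q=2$, and by lists made of two unrelated cosets for $q=3$. For the other prime powers we come within 6% of it. These constructions use list sizes $q^k$ or $2q^k$, and their deterministic versions assume that $t/n$ is bounded below $1-1/q$.

Finally, we show that the field is necessary. If zero-error codes with at most logarithmic slack attain the total variation bound, then $q$ is a prime power. No algebraic structure is assumed. The proof recovers a projective space from the eavesdropper's posterior distribution.

### A. Related work

The extended version [3] of [2] has the same converse and the same MDS construction. For uniform sources the model is closely related to the wiretap channel II [4] and to resilient functions [5]. Coding bounds limit when the leakage can be exactly zero [5], [6].

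Universal hashing gives leakage at most $q^{-s}$ nats [7], and hence $O(q^{-s/2})$ in total variation. Random functions give the latter order for bit-fixing sources [8]. This order is optimal for extractors that must handle all sources of a given min-entropy [9], but that lower bound uses the freedom to choose the source. Converses for privacy amplification based on smooth entropies, such as [10], are vacuous in our setting, since any single set of $t$ symbols can be hidden perfectly.

The closest earlier work concerns leakage of Rényi order two. This quantity depends only on the distance distribution, so Delsarte's method [11] applies to it, as in the work of Ashikhmin and Barg [12] and Cohn and Zhao [13]. Pathegama and Barg [14] showed that universally optimal codes minimize it among coset schemes, and raised the question of optimality results for Shannon information. The obstacle is that a second moment can be carried by events too rare to affect Shannon information or total variation. Our Proposition 2 is an inequality of Delsarte type, and Propositions 3 and 4 remove this obstacle.

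We also borrow the moment argument behind the level-one inequality [15], and a reduction to two-valued vectors of the kind used by Achlioptas and Naor [16].

### B. Communication and threat model

Alice observes $X=(X_1,\dots,X_n)$, uniform on $\mathcal X^n$, where $|\mathcal X|=q\ge2$ is fixed. She publishes the output $Y$ of a possibly randomized encoder with finite range. A decoder maps $Y$ to a list $g(Y)\subseteq\mathcal X^n$ with at most $\Lambda$ elements. The error probability is $P_e=\Pr[X\notin g(Y)]$. Every cipher with at most $\Lambda$ keys is such a code, with the list formed by decrypting under each key.

Eve knows the code, observes $Y$, and is computationally unbounded. She is interested in $X_J=(X_i)_{i\in J}$ for a set $J$ of size $t$. We study two questions.

*1) How little can Eve learn?* Section II proves the converse, with no restriction on the rate of $Y$. Section III gives constructions.

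*2) Over which alphabets is the limit attained?* Section IV treats alphabet sizes that are not prime powers.

Section V discusses key lengths and extractors, and Section VI concludes.

## II. Leakage over a fixed alphabet: Fundamental limits

**Definition 1.** Let $I(J)=I(X_J;Y)$, in nats. Let $T(J)$ be the total variation distance (half the $\ell_1$ distance) between $P_{X_JY}$ and $P_{X_J}\times P_Y$. Their averages over all $J$ of size $t$ are denoted by $\bar I_t$ and $\bar T_t$. The *slack* is $s=\log_q\Lambda-t$.

Both averages are nondecreasing in $t$, and they bound the worst case over $J$ from below.

**Proposition 1.** *For every $q\ge2$ and $\eta>0$ there is $\delta>0$ such that every code with $1/\delta\le s\le\min\{t,\delta(n-t)\}$ satisfies*
$$\bar T_t\ge\big((1-P_e)^2-\eta\big)\,q^{-s-1},\qquad \bar I_t\ge\big((1-P_e)^2-\eta\big)\,c_q\,q^{-s}.$$

The proof occupies the rest of this section. We reveal the symbols of $X_J$ one at a time and bound from below the bias of the next symbol.

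### A. Notation

For a distribution $\pi$ on $\mathcal X$, put
$$\chi(\pi)=q\sum_x\pi(x)^2-1,\qquad D(\pi)=\sum_x\pi(x)\ln(q\pi(x)).$$

Let $Q$ be a distribution on $\mathcal X^N$, with collision probability $\mathrm{Col}(Q)=\sum_xQ(x)^2$. For $z\in\mathcal X^J$ define
$$h_J(z)=q^{|J|}Q(x_J=z),\qquad v_J(z)=\frac1{N-|J|}\sum_{l\notin J}\chi(\pi_l),$$
where $\pi_l$ is the law of $x_l$ given $x_J=z$. We set $v_J=0$ where $h_J=0$. The symbol $\mathbb E_U$ denotes expectation over a uniform argument.

We use the orthogonal decomposition [15, Ch. 8]
$$h_J=\sum_{S\subseteq J}h^{=S},\qquad h^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h_{S'}.$$
Let $b_j\ge0$ be the average of $\mathbb E_U(h^{=S})^2$ over all $S$ of size $j$.

In the next two propositions $K$ is a positive integer, $m$ is a positive multiple of $2000$, and
$$A=q^{40K},\quad N=Am,\quad w=\frac m4,\quad r=\frac m{1000},\quad\tau=q^{-Km/10}.$$
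Both $w$ and $r$ are even. For a uniformly random $m$-set $J$, define
$$\Gamma(Q)=\mathbb E_J\mathbb E_U[h_J^2v_J].$$

Draw $u,u'$ independently from $Q$ and put $y_i=q\mathbf 1\{u_i=u_i'\}-1$. Then $\mathbb E_Uh_J^2=\mathbb E\prod_{i\in J}(1+y_i)$, so inclusion–exclusion gives $\mathbb E\prod_{i\in S}y_i=\mathbb E_U(h^{=S})^2$. Moreover, $\mathbb E_U[h_J^2\chi(\pi_l)]=\mathbb E_Uh_{J\cup\{l\}}^2-\mathbb E_Uh_J^2$. Taking $l$ uniform outside $J$, we obtain
$$\Gamma(Q)=\mathbb E\Big[y_l\prod_{i\in J}(1+y_i)\Big]=\sum_{j\ge1}\binom m{j-1}b_j.\tag{1}$$

### B. A second-moment bound

**Proposition 2.** *Every distribution $Q$ on $\mathcal X^N$ satisfies*
$$\Gamma(Q)\ge(1-e^{-m/8})(q-1)q^m\,\mathrm{Col}(Q)-q^{-2Km}.$$

*Proof.* Put $\beta=\sqrt{q/A}$. Fix $y\in\{-1,q-1\}^M$ with $M\ge N-m$, and let $p_j$ be the average of $\prod_{i\in S}y_i$ over all $j$-sets $S$. We claim that
$$p_w\ge-(9\beta)^w.\tag{2}$$
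Since $y_i^2=(q-2)y_i+q-1$, we have the Krawtchouk recurrence
$$\Big(1-\frac jM\Big)p_{j+1}=\Big(p_1-\frac{(q-2)j}M\Big)p_j-\frac{(q-1)j}M\,p_{j-1}.$$
For $j\le w$ we have $qj/M\le\beta^2\le\beta$ and $j/M\le1/2$.

If $|p_1|\ge3\beta$, put $a_j=\operatorname{sign}(p_1)^jp_j$. Whenever $a_j\ge\beta a_{j-1}\ge0$, the recurrence gives $a_{j+1}\ge2\beta a_j-\beta^2a_{j-1}\ge\beta a_j$. By induction, $p_w=a_w\ge0$. If $|p_1|<3\beta$, then $|p_{j+1}|\le8\beta|p_j|+2\beta^2|p_{j-1}|$, and induction gives $|p_j|\le(9\beta)^j$. This proves (2).

Now order $J$ at random as $i_1,\dots,i_m$, and expand the product in (1). Every monomial has nonnegative expectation, so we may discard those of degree less than $w$. Group the others by their first $w-1$ factors from $J$. Their sum is
$$F=\sum_{\substack{S\subseteq\{1,\dots,m\}\\|S|=w-1}}y_l\prod_{a\in S}y_{i_a}\prod_{a>\max S}(1+y_{i_a}).$$

In a given term, condition on $u,u'$ and on the indices $i_a$ with $a>\max S$. The last product is then a constant in $[0,q^m]$. The other $w$ indices form a uniform subset of at least $N-m$ remaining coordinates. By (2), for all $u,u'$,
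$$\mathbb E[F\mid u,u']\ge-(2q)^m(9\beta)^w\ge-q^{3m-5Km}\ge-q^{-2Km}.$$

With probability $\mathrm{Col}(Q)$ we have $u=u'$. In that case every $y_i$ equals $q-1$, and Hoeffding's inequality [17] gives
$$F=(q-1)q^m\Pr[\mathrm{Bin}(m,1-1/q)\ge w-1]\ge(1-e^{-m/8})(q-1)q^m.\qquad\blacksquare$$

### C. Rare events do not carry the second moment

**Definition 2.** A distribution on $\mathcal X^N$ is *smooth* if each of its marginals on $r$ coordinates is within total variation $\tau$ of uniform.

**Proposition 3.** *Let $0<\eta\le1$, and let $K$ be sufficiently large in terms of $q$ and $\eta$. Then every smooth $Q$ satisfies*
$$\mathbb E_J\mathbb E_U\big[h_J^2v_J\mathbf 1\{|h_J-1|>\eta\}\big]\le\eta\,\Gamma(Q).$$

*Proof.* Fix an $m$-set $J$ and a value $z$ with $h=h_J(z)>0$. Write $v=v_J(z)$ and define
$$G(x)=\frac1{N-m}\sum_{l\notin J}\big(q\pi_l(x_l)-1\big).$$
Then $\mathbb E_Q[G\mid x_J=z]=v$. Since $r$ is even, Jensen's inequality gives $q^{-m}hv^r\le\mathbb E_QG^r$.

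The function $G^r$ is an average of functions that depend on at most $r$ coordinates and are bounded by $q^r$. Smoothness therefore gives $\mathbb E_QG^r\le\mathbb E_UG^r+2\tau q^r$. Under the uniform law, $G$ is an average of independent centered variables, each ranging over an interval of length $q$. Integrating Hoeffding's tail bound yields
$$\mathbb E_UG^r\le\Big(\frac{q^2r}{N-m}\Big)^{r/2}\le q^{(1-20K)r}.$$
As $\tau=q^{-100Kr}$ and $m=1000r$, we get $hv^r\le\xi^r$ with $\xi=q^{1002-20K}$. Consequently
$$h^2v\le\xi h^{2-1/r}\le\xi\max\{1,h\}^2.\tag{3}$$

Next write $h_J=1+h^{\rm lo}+h^{\rm hi}$, where $h^{\rm lo}$ collects the components with $1\le|S|\le r$. By smoothness, each of these components is bounded by $(2q)^r\tau$. Thus $|h^{\rm lo}|\le q^{2m}\tau\le\eta/2$ for large $K$. Wherever $|h_J-1|>\eta$, it follows that
$$\max\{1,h_J\}\le\frac2\eta|h_J-1|\le\frac4\eta|h^{\rm hi}|.$$
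For $j>r$ we have $\binom mj\le1000\binom m{j-1}$, so (1) implies
$$\mathbb E_J\mathbb E_U(h^{\rm hi})^2=\sum_{j>r}\binom mjb_j\le1000\,\Gamma(Q).$$
Together with (3), this bounds the quantity in the proposition by $16000\,\xi\eta^{-2}\Gamma(Q)$. For large $K$, that is at most $\eta\Gamma(Q)$. $\blacksquare$

### D. The bias of the next symbol

We return to list-source codes. From now on $h_J$, $\pi_l$ and $v_J$ are computed from the posterior law of $X$ given $Y$, and evaluated at $z=X_J$. Expectations are over $(X,Y)$ and an independent, uniformly random $J$ of the stated size. Let $N_J$ be the number of words in $g(Y)$ that agree with $X$ on $J$.

Since $h_J$ is the density of $P_{X_JY}$ with respect to $P_{X_J}\times P_Y$, for $|J|=j$ we have
$$\Pr[|h_J-1|>\eta]\le2\Big(1+\frac1\eta\Big)\bar T_j,\qquad\mathbb E\big[N_J\mathbf 1\{h_J\le1+\eta\}\big]\le(1+\eta)\Lambda q^{-j}.\tag{4}$$

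**Proposition 4.** *For every $\eta\in(0,1)$ there is $\delta>0$, depending on $q$ and $\eta$, with the following property. Suppose that $\sigma=\log_q\Lambda-j$ satisfies $1/\delta\le\sigma\le\min\{2j,\delta(n-j)\}$ and that $\bar T_j\le q^{-\sigma/3}$. Then, for $|J|=j$,*
$$\mathbb E\big[v_J\mathbf 1\{|h_J-1|\le\eta\}\big]\ge\big((1-P_e)^2-\eta\big)(q-1)q^{-\sigma}.$$

*Proof.* Put $\eta_1=\eta/10$, and choose $K\ge100$ so that Proposition 3 holds for $\eta_1$. Let $m$ be the least multiple of $2000$ with $Km\ge\sigma$. For small $\delta$ we have $Km\le2\sigma$, $m\le j$ and $N=Am\le n-j$, and $m$ is as large as we wish.

Choose disjoint sets $J_0$ and $V$ of sizes $j-m$ and $N$ uniformly at random. Let $Q$ be the law of $X_V$ given $(Y,X_{J_0})$. Let $\mathcal G$ be the event that $Q$ is smooth and $|h_{J_0}-1|\le\eta_1$.

For an $r$-set $S\subseteq V$, the expected distance of the $S$-marginal of $Q$ from uniform is at most $T(J_0\cup S)+T(J_0)$, by the triangle inequality. By Markov's inequality and a union bound, $Q$ fails to be smooth with probability at most
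$$\binom Nr\frac{2\bar T_j}\tau\le2(1000eA)^{m/1000}q^{Km/10-Km/6}\le2q^{-m}.$$
With (4), this shows that $\Pr[\mathcal G]\ge1-\eta_1$ for small $\delta$.

Let $p$ be the probability that $X\in g(Y)$, given $(Y,X_{J_0})$. Taking a marginal cannot decrease the collision probability, so $p^2\le N_{J_0}\mathrm{Col}(Q)$. By Cauchy–Schwarz and (4),
$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Col}(Q)]\ge\frac{(\mathbb E[\mathbf 1_{\mathcal G}\,p])^2}{(1+\eta_1)q^{\sigma+m}}\ge\frac{(1-P_e)^2-2\eta_1}{(1+\eta_1)q^{\sigma+m}}.\tag{5}$$

Choose a uniform $m$-set $J_1\subseteq V$ and a uniform $l\in V\setminus J_1$. Then $J=J_0\cup J_1$ is a uniform $j$-set, and $l$ is uniform outside it. We have $h_J=h_{J_0}h'$, where $h'$ is the function $h_{J_1}$ computed from $Q$. On $\mathcal G$, the condition $|h'-1|\le\eta_1$ implies $|h_J-1|\le\eta$. It also implies $h'\ge h'^2/(1+\eta_1)$. Proposition 3 therefore gives
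$$\mathbb E\big[v_J\mathbf 1\{|h_J-1|\le\eta\}\big]\ge\frac{1-\eta_1}{1+\eta_1}\,\mathbb E[\mathbf 1_{\mathcal G}\Gamma(Q)].$$
Now apply Proposition 2 and (5). For small $\delta$ we have $e^{-m/8}\le\eta_1$ and $q^{-2Km}\le\eta_1q^{-\sigma}$, and the claim follows. $\blacksquare$

### E. From bias to leakage

For $a>0$, let $\psi_a$ be the Huber function, equal to $x^2/(2a)$ for $|x|\le a$ and to $|x|-a/2$ otherwise. It is convex, and $0\le\psi_a(x)\le|x|$.

**Proposition 5.** *Let $\pi$ be a distribution on $\mathcal X$, and let $\rho=q\pi$.*

*(a) $D(\pi)\ge c_q\,\chi(\pi)$.*

*(b) If $a\le1/4$, $|h-1|\le a^2$, $1\le B\le q-1$ and $\max\rho\le B+1$, then*
$$\mathbb E_U\psi_a(h\rho-1)-\psi_a(h-1)\ge\frac{1-2a}q\Big(1+\frac{q-1}B\Big)\chi(\pi).$$

*Proof.* (a) Minimize $\sum_x(\rho_x\ln\rho_x-c_q\rho_x^2)$ over $\rho\ge0$ with sum $q$. A minimizer has positive entries, since the summand has derivative $-\infty$ at zero. Hence $\ln\rho_x-2c_q\rho_x$ does not depend on $x$, and $\rho$ takes at most two values. If it takes two, the larger exceeds $1/(2c_q)$. The summand is strictly concave there, so only one coordinate can take the larger value.

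It thus suffices to consider $\pi$ with one entry $p\ge1/q$ and all other entries equal. Then $D(\pi)$ is the binary divergence $d(p\|1/q)$, and $\chi(\pi)=q^2(p-1/q)^2/(q-1)$. The claim follows from Hoeffding's bound [17, Thm. 1]
$$d(p\|\mu)\ge\frac{\ln((1-\mu)/\mu)}{1-2\mu}(p-\mu)^2\qquad(\mu\le\tfrac12,\ p\ge\mu),$$
where the coefficient is $2$ at $\mu=1/2$.

(b) Put $b=a-a^2$. Comparing second derivatives shows that $x\mapsto\psi_a(h-1+x)-(1-a)\psi_b(x)$ is convex. By Jensen's inequality, the left side is at least $(1-a)\mathbb E_U\psi_b(h(\rho-1))$.

The ratio $\psi_b(x)/x^2$ is nonincreasing in $|x|$. For $C\ge1$ and $|x|\le C$, this gives
$$\psi_b(hx)\ge\frac{x^2(hC-b/2)}{C^2}\ge\frac{(1-a)x^2}C.$$
Split $\chi(\pi)=\mathbb E_U(\rho-1)^2=\chi_++\chi_-$ according to the sign of $\rho-1$. Taking $C=B$ for the positive part and $C=1$ for the negative part, we get the lower bound $(1-a)^2(\chi_+/B+\chi_-)$.

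The positive and negative deviations of $\rho$ have equal sums, and at most $q-1$ deviations are negative. By Cauchy–Schwarz, $\chi_+\le(q-1)\chi_-$. Since $B\ge1$, the claim follows. $\blacksquare$

*Proof of Proposition 1.* We may assume that $\bar T_t\le q^{-s/2}$. Otherwise both claims hold, the second by Pinsker's inequality and $c_q\le1/2$.

Write $h_i$ and $v_i$ for $h_J$ and $v_J$ when $|J|=t-i$, and let $\mathcal H_i=\{|h_i-1|\le a^2\}$. The chain rule gives $I(J\cup\{l\})-I(J)=\mathbb ED(\pi_l)$. By Proposition 5(a),
$$\bar I_t\ge c_q\sum_{i=1}^t\mathbb E[v_i\mathbf 1_{\mathcal H_i}].\tag{6}$$

Let $\Phi_j$ be the expectation of $\psi_a(h_J-1)$ under $P_{X_J}\times P_Y$, averaged over $|J|=j$. Then $\Phi_0=0$ and $\Phi_t\le2\bar T_t$. Revealing $X_l$ multiplies $h_J$ by $q\pi_l(X_l)$, so $\Phi_{j+1}-\Phi_j$ is an average of nonnegative Jensen gaps. On $\mathcal H_i$ we bound the gap by Proposition 5(b) with $B=q-1$. There, passing from the product law to the true law costs a factor of at most $1+a^2$. Hence
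$$q\bar T_t\ge(1-3a)\sum_{i=1}^t\mathbb E[v_i\mathbf 1_{\mathcal H_i}].\tag{7}$$

Fix a small $a$ and a large $i_0$. For small $\delta$, Proposition 4 applies with $\eta=a^2$, $j=t-i$ and $\sigma=s+i$ for every $i\le i_0$. It gives
$$\mathbb E[v_i\mathbf 1_{\mathcal H_i}]\ge\big((1-P_e)^2-a^2\big)(q-1)q^{-s-i}.\tag{8}$$
Since $\sum_{i\le i_0}(q-1)q^{-i}=1-q^{-i_0}$, both bounds follow. $\blacksquare$

**Remark 1.** In [2], $\epsilon$-symbol secrecy at level $t/n$ means that $I(J)\le\epsilon t$ for all $J$ of size $t$. The converse in [2] allows $\epsilon=0$ for every $s\ge0$. In the range of Proposition 1, $\epsilon$ must be at least $((1-P_e)^2-\eta)c_qq^{-s}/t$.

## III. Code design

In this section $\mathcal X=\mathbb F_q$. Unless stated otherwise, we fix $\mu<1-1/q$ and assume
$$t\le\mu n,\qquad s\to\infty,\qquad s\le\delta_0n,\tag{9}$$
where $\delta_0=\delta_0(q,\mu)>0$ is small. All the codes have zero error.

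### A. A common first stage

Put $\ell=\lceil2s+6\log_qn\rceil$. By the Gilbert–Varshamov bound, there is a full-rank $\ell\times n$ matrix $\mathbf H_0$ whose row space has minimum distance greater than $t$. Let $\mathcal C_0=\ker\mathbf H_0$. Every coset of $\mathcal C_0$ is uniform on every set of $t$ coordinates.

We divide the cosets, singly or in pairs, into lists by independent random choices, and then fix those choices. The encoder outputs the name of the list that contains $X$. The syndrome $\mathbf H_0X$ thus acts as a seed drawn from the source, an idea used for bit-fixing sources in [18].

For each $J$, the quantities $I(J)$ and $T(J)$ are averages of $\Omega(q^\ell)$ independent variables in $[0,n\log_2q]$. (An unpaired coset adds only $o(q^{-s})$.) By Hoeffding's inequality, each exceeds its mean by $q^{-s}/n$ with probability $e^{-\Omega(n^2)}$. A union bound over $J$ gives a deterministic code whose leakages are all at most their means plus $o(q^{-s})$. It therefore suffices to bound the means.

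### B. Random binning

Divide each coset uniformly at random into lists of size $\Lambda=q^k$. The following computation is standard.

**Proposition 6.** *Under (9), some such code has $I(J)\le(\frac12+o(1))q^{-s}$ for every $J$ of size $t$.*

*Proof.* For a given list and pattern $z$, the count $q^sh_J(z)$ is hypergeometric with mean $q^s$. Its convex moments are at most those of the corresponding binomial [17, Thm. 4]. Hence $\mathbb E(h_J(z)-1)^2\le q^{-s}$ and $\mathbb E|h_J(z)-1|^3=O(q^{-3s/2})$. Now use $x\ln x-x+1\le\frac12(x-1)^2+\frac12|x-1|^3$. $\blacksquare$

### C. Lists that are cosets

**Scheme 1.** For each $y\in\mathbb F_q^\ell$, choose an independent uniform $k$-dimensional subspace $\mathcal C_y\subseteq\mathcal C_0$.

*Encoding:* Output $y=\mathbf H_0X$ and the name of the coset $X+\mathcal C_y$.

*Decoding:* Output that coset, a list of size $\Lambda=q^k$.

**Proposition 7.** *Under (9), some instance of Scheme 1 satisfies, for every $J$ of size $t$,*
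$$T(J)\le(1+o(1))\,q^{-s-1},\qquad I(J)\le(1+o(1))\frac{\ln q}{q-1}\,q^{-s}.$$
*The randomized encoder $Y=(\mathbf H,\mathbf HX)$, with $\mathbf H$ a uniform full-rank $(n-k)\times n$ matrix, satisfies these bounds without the $o(1)$ terms for all $t\le k\le n$.*

*Proof.* Let $d$ be the codimension in $\mathbb F_q^J$ of the projection of $\mathcal C_y$. Each coset of $\mathcal C_y$ leaks $1-q^{-d}$ in total variation and $d\ln q$ nats.

Exactly $q^d-1$ nonzero linear forms in $x_J$ vanish on $\mathcal C_y$. Every nonzero form in $x_J$ is nonzero on $\mathcal C_0$, so it vanishes on $\mathcal C_y$ with probability at most $q^{-k}$. Thus $\mathbb E[q^d-1]\le q^{t-k}$. The bounds follow from $1-q^{-d}\le(q^d-1)/q$ and $d\le(q^d-1)/(q-1)$.

For the randomized encoder, apply the same computation to $\ker\mathbf H\subseteq\mathbb F_q^n$. $\blacksquare$

### D. Lists made of two cosets

In Scheme 1, a linear form is either hidden or revealed completely. For $q=3$, however, Proposition 5(a) is tight at $\pi=(\frac23,\frac16,\frac16)$, halfway between these extremes. This suggests the following code.

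**Scheme 2.** Choose the subspaces $\mathcal C_y$ as in Scheme 1, and pair up the values of $y$. For each pair $\{y,y'\}$, match the lists of Scheme 1 belonging to $y$ with those belonging to $y'$, in any way. If one value of $y$ is left over, keep its lists unchanged.

*Encoding:* Output the name of the matched pair of cosets that contains $X$.

*Decoding:* Output their union, a list of size $\Lambda=2q^k$.

Let $\pi^*$ be the equal mixture of a point mass and the uniform distribution on $\mathcal X$.

**Proposition 8.** *Under (9), some instance of Scheme 2 satisfies, for every $J$ of size $t$,*
$$I(J)\le\Big(\frac{4D(\pi^*)}{q-1}+o(1)\Big)q^{-s}.$$
*For $q=3$ the constant equals $c_3=\frac23\ln2$.*

*Proof.* Given a list, $X_J$ is an equal mixture of the uniform laws on two affine subspaces, with independent codimensions $d$ and $d'$. Its divergence from uniform is zero if $d+d'=0$, and is $D(\pi^*)$ if $d+d'=1$. By convexity it never exceeds $(d+d')\ln q$.

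Here $q^{t-k}=2q^{-s}$, so the preceding proof gives $\Pr[d\ge1]\le2q^{-s}/(q-1)$. Any $j$ independent forms in $x_J$ all vanish on $\mathcal C_y$ with probability at most $q^{-jk}$, so $\Pr[d\ge j]\le q^{j(t-k)}$. The cases with $d+d'\ge2$ therefore contribute $O(q^{-2s})$ to the mean, which proves the bound. For $q=3$ we have $D(\pi^*)=\frac13\ln2$. $\blacksquare$

**Remark 2.** The resulting coefficients of $q^{-s}$ in the mutual information are as follows.

| $q$ | Converse $c_q$ | Binning | Scheme 1 | Scheme 2 |
|---|---|---|---|---|
| 2 | 0.500 | **0.500** | 0.693 | 0.523 |
| 3 | 0.462 | 0.500 | 0.549 | **0.462** |
| 4 | 0.412 | 0.500 | 0.462 | **0.417** |
| 5 | 0.370 | 0.500 | 0.402 | **0.382** |
| 7 | 0.307 | 0.500 | **0.324** | 0.330 |

The ratio of the Scheme 1 coefficient to $c_q$ is $\frac{\ln q}{\ln(q-1)}\cdot\frac{q(q-2)}{(q-1)^2}$. It is below $1.06$ for $q\ge7$ and tends to one. All three deterministic codes have $(1+o(1))q^n/\Lambda$ outputs, so they also achieve the rate-list function of [2].

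## IV. List-source codes over general alphabets

Proposition 1 holds over any alphabet, while Proposition 7 uses a field. We now show that, for small slack, the total variation bound cannot be attained without one.

**Proposition 9.** *Suppose that $q$ is not a prime power. There are $\gamma>0$ and $s_0$ such that every zero-error code with $s_0\le s\le\frac16\log_q\min\{t,n-t\}$ satisfies*
$$\bar T_t\ge(1+\gamma)\,q^{-s-1}.$$

*Proof.* Suppose not. Then there is a sequence of zero-error codes with
$$s\to\infty,\qquad\min\{t,n-t\}\ge q^{6s},\qquad\bar T_t\le(1+o(1))q^{-s-1}.$$
All asymptotic notation refers to this sequence, and "w.h.p." means with probability tending to one. We will construct a three-dimensional projective space of order $q$.

*Step 1: Almost all the bias comes from symbols that are nearly determined.* For $0<\theta\le1/3$, let $v_i^\theta$ be the part of the average $v_i$ contributed by coordinates with $\max\pi_l\le1-\theta$. For those coordinates, Proposition 5(b) applies with $B=q-1-q\theta$, and $(q-1)/B\ge1+\theta$. Thus (7) improves to
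$$q\bar T_t\ge(1-3a)\sum_{i=1}^t\mathbb E\big[(v_i+\tfrac\theta2v_i^\theta)\mathbf 1_{\mathcal H_i}\big].$$
Let $a\to0$ so slowly that, for each fixed $i$, (8) eventually holds and $\Pr[\mathcal H_i]\to1$. The lower bounds (8) already exhaust the assumed upper bound on $q\bar T_t$. Hence, for fixed $i$ and $\theta$,
$$\mathbb E[v_i\mathbf 1_{\mathcal H_i}]=(1+o(1))(q-1)q^{-s-i},\qquad\mathbb E[v_i^\theta\mathbf 1_{\mathcal H_i}]=o(q^{-s}).\tag{10}$$

*Step 2: The bias is concentrated.* Fix $i$ and let $|J|=t-i$. Let $P$ be the posterior law of $X$ given $(Y,X_J)$. Since the code has zero error, $P$ is supported on at most $N_J$ words. Let $\alpha(x,x')$ be the fraction of coordinates outside $J$ on which $x$ and $x'$ agree. Then
$$v_i=\sum_{x,x'}P(x)P(x')\big(q\alpha(x,x')-1\big).\tag{11}$$
Put $\xi=q^{-2s}$ and $m=\lceil q^{3s}\rceil$. Call $x$ *bad* if $\alpha(x,x')<1/q-2\xi$ for some $x'$ in the support of $P$.

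Generate $J$ by adding $m$ random coordinates to a random set $J'$. By (4), $N_{J'}\le q^{2s+m}$ w.h.p. Since $m/(n-t)\le\xi$, a word that makes $X$ bad agrees with $X$ on at most a fraction $1/q-\xi$ of the coordinates outside $J'$. Given $(J',X,Y)$, any such word agrees with $X$ on all $m$ added coordinates with probability at most $q^{-m}e^{-\xi m}$. Therefore
$$\Pr[X\text{ is bad and }N_{J'}\le q^{2s+m}]\le q^{2s}e^{-q^s}=o(\xi).$$
The count $N_{J'}$ is determined by $(J',Y,X_{J'})$. By Markov's inequality, the bad words have $P$-mass at most $\xi$ w.h.p. Separating the diagonal terms in (11), we obtain w.h.p.
$$v_i\ge\frac{q-1}{N_J}-(2q+1)\xi.$$

Put $Z=N_Jq^{-s-i}$ and $W=v_iq^{s+i}/(q-1)$. On an event $\mathcal E\subseteq\mathcal H_i$ of probability $1-o(1)$, we have $W\ge1/Z-o(1)$. By (4) and (10), $\mathbb E[(Z+W)\mathbf 1_{\mathcal E}]\le2+o(1)$. Since $Z+1/Z\ge2$, with equality only at $Z=1$, both $Z$ and $W$ tend to one in probability.

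*Step 3: An approximate closure operation.* By (10), we can let $\theta\to0$ so slowly that $v_i^\theta=o(\theta^2q^{-s})$ in probability for $i\le5$. With Step 2, this gives the following w.h.p. for $|J|=t-i$.

- A fraction $(1+o(1))q^{-s-i}$ of the coordinates have $\max\pi_l>1-\theta$.
- By Markov's inequality, $X_l$ takes its likely value on all but an $o(1)$ share of those coordinates.
- Apart from a fraction $o(q^{-s})$ of all coordinates, the others have every entry of $\pi_l$ within $\theta$ of $1/q$.

Take a random set $J_0$ of size $t-5$. Let $Q$ be the law of $X$ given $(Y,X_{J_0})$, let $\nu$ be uniform on the coordinates outside $J_0$, and put $\kappa=q^{-s-5}$. For a tuple $\mathbf a$ of such coordinates, let $B_{\mathbf a}$ be the set of words that agree with $X$ on $\mathbf a$. Define
$$\mathrm{cl}(\mathbf a)=\{l:Q(B_l\mid B_{\mathbf a})>1-\theta\},$$
$$\mathrm{ex}(\mathbf a)=\{l\notin\mathrm{cl}(\mathbf a):|Q(B_l\mid B_{\mathbf a})-1/q|>\theta\}.$$
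Single coordinates have $\nu$-mass $o(\kappa)$. The three facts above and (4) show that, for $0\le j\le4$, a tuple $\mathbf a\sim\nu^j$ satisfies w.h.p.
$$Q(B_{\mathbf a})=q^{-j}+o(1),\quad\nu(\mathrm{cl}(\mathbf a))=(q^j+o(1))\kappa,\quad\nu(\mathrm{ex}(\mathbf a))=o(\kappa).\tag{12}$$
Fix deterministic error terms in (12), and call tuples that satisfy it *regular*. By averaging, we may fix $(J_0,X,Y)$ for each code so that a tuple drawn from $\nu^j$ is still regular w.h.p. for each $j\le4$.

*Step 4: Basis exchange.* Draw $\mathbf a\sim\nu^4$, and then draw $l_1,l_2,\dots$ independently and uniformly from $\mathrm{cl}(\mathbf a)$. When $\mathbf a$ is regular, their conditional law is at most $\nu/\kappa$.

Write $B\approx B'$ if $Q(B\triangle B')\to0$ in probability. Call a random 4-tuple *spread* if, outside an event of probability $o(1)$, its law is at most a constant times $\nu^4$. All subtuples of a spread tuple are regular w.h.p.

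We claim that for each fixed $k$ there are a spread tuple $\mathbf b$ and a set $S\subseteq\{1,2,3,4\}$, both determined by $(\mathbf a,l_1,\dots,l_k)$, such that
$$B_{\mathbf b}\approx B_{\mathbf a},\qquad B_{\mathbf b_S}\approx B_{(l_1,\dots,l_k)}.\tag{13}$$
For $k=0$, take $\mathbf b=\mathbf a$ and $S=\varnothing$.

For the induction step, let $l=l_{k+1}$. W.h.p. $l$ avoids $\mathrm{ex}(\mathbf b_{S'})$ for every $S'$, since these sets have mass $o(\kappa)$. As $B_{\mathbf b}\approx B_{\mathbf a}$, it follows that $l\in\mathrm{cl}(\mathbf b)$. Choose a minimal $S'\supseteq S$ with $l\in\mathrm{cl}(\mathbf b_{S'})$. If $S'=S$, keep $\mathbf b$ and $S$.

Otherwise pick $i\in S'\setminus S$. By minimality, $B_{\mathbf b_{S'\setminus\{i\}}}\cap B_l$ has measure $q^{-|S'|}+o(1)$. Up to measure $o(1)$ it contains $B_{\mathbf b_{S'}}$, which has the same measure. The two sets are therefore approximately equal. Replacing $b_i$ by $l$ and adding $i$ to $S$ preserves (13).

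It remains to check that the new tuple is spread. Discard the unlikely events above, and fix the new tuple and $i$. Any two possible old tuples $\mathbf b,\mathbf b^*$ satisfy $Q(B_{\mathbf b}\triangle B_{\mathbf b^*})=o(1)$. All possible values of the removed entry thus lie in a single set $\mathrm{cl}(\mathbf b^*)\cup\mathrm{ex}(\mathbf b^*)$, of mass at most $2q^4\kappa$. The inserted entry has conditional law at most $\nu/\kappa$. Summing over the removed entry and over $i$ multiplies the density bound by a constant. This proves the claim.

Finally, (13) implies that $\mathrm{cl}(\mathbf b_S)\subseteq\mathrm{cl}(\mathbf a)\cup\mathrm{ex}(\mathbf a)$ w.h.p. By (12), the case $S'=S$ has conditional probability $q^{|S|-4}+o(1)$.

*Step 5: The geometry.* Fix a large integer $R$. For $F\subseteq\{1,\dots,R\}$, let $B(F)=\bigcap_{i\in F}B_{l_i}$, and let $\mathrm{rk}(F)$ be the integer nearest to $-\log_qQ(B(F))$.

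By Step 4 and exchangeability, w.h.p. we have $Q(B(F))=q^{-\mathrm{rk}(F)}+o(1)$ and $\mathrm{rk}(F)\le4$ for all $F$. Adding an element $i$ raises the rank by zero or one. It raises the rank by zero exactly when $Q(B(F)\setminus B_{l_i})=o(1)$. So two elements that separately leave the rank unchanged also do so together. These properties, with $\mathrm{rk}(\varnothing)=0$, are the rank axioms of a matroid.

Condition on $\mathbf a$ and $(l_i)_{i\in F}$. The other elements fall in the closure of $F$ independently, each with probability $q^{\mathrm{rk}(F)-4}+o(1)$. Apply Hoeffding's inequality and a union bound over the sets with $|F|\le4$. For any fixed $\zeta>0$ and large enough $R$, we obtain a matroid in which every flat of rank $j$ has $(q^j\pm\zeta)R/q^4$ elements. In particular, the matroid has rank four.

Delete the loops and merge parallel elements into points. Each point accounts for $(q-1\pm2\zeta)R/q^4$ elements. For small $\zeta$, integrality forces every line to have $q+1$ points and every plane to have $q^2+q+1$ points. Each point of a plane then lies on exactly $q+1$ of its lines, so any two coplanar lines meet.

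We have constructed a projective space of dimension three and order $q$. By the Veblen–Young theorem and Wedderburn's theorem, every finite projective space of dimension at least three is coordinatized by a finite field [19]. Hence $q$ is a prime power, a contradiction. $\blacksquare$

## V. Applications and practical considerations

### A. Key length

Fix a prime power $q$ and $0<\mu<1$, and let $t=\lfloor\mu n\rfloor$. Suppose we require $T(J)\le\epsilon$ for all $J$ of size $t$, where $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$. Since $\Lambda$ may be any upper bound on the number of keys, Proposition 1 shows that every cipher with vanishing error needs at least
$$t+\log_q(1/\epsilon)-1-o(1)$$
key symbols. Conversely, $t+\lceil\log_q(1/\epsilon)\rceil-1$ symbols suffice. Following the two-phase protocol of [2], Alice sends the randomized syndrome of Proposition 7 and then encrypts the position of $X$ in its list with a one-time pad.

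### B. Extraction from symbol-fixing sources

Fix $X_J$ to any value in Scheme 1. The syndrome $y$ remains uniform. Given $y$, the output is uniform on a fraction $q^{-d}$ of the lists belonging to $y$. Its distance from uniform is therefore $T(J)$ for every fixing.

Under (9), Scheme 1 is thus a deterministic extractor for oblivious symbol-fixing sources that loses only $\log_q(1/\epsilon)-1+o(1)$ symbols of entropy at error $\epsilon$. For comparison, the bound for random binary functions in [8] loses $2\log_2(1/\epsilon)+O(1)$ bits.

## VI. Conclusions

For uniform sources over a fixed finite field, and integer slack $s\to\infty$ with $s\le t$ and $s=o(n-t)$, the least leakage in total variation is $(1+o(1))q^{-s-1}$. In this range, no code with vanishing error improves asymptotically on a randomly chosen syndrome. For zero-error codes with $s\le\frac16\log_q\min\{t,n-t\}$, this value is attainable only when $q$ is a prime power. For mutual information, under (9) and for the stated list sizes, we found the exact constant for $q=2,3$ and located it within 6% for the other prime powers.

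Several limitations remain. Our proof gives a very small $\delta$ in Proposition 1 and no explicit $\gamma$ in Proposition 9. We do not know the exact mutual information constant for $q\ge4$. When $q$ is not a prime power, even the order of the least total variation is open, between $q^{-s}$ and $q^{-s/2}$.
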